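# Local Privacy without Interaction and without Large Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a concept class needs a large-margin embedding in order to be PAC learned under non-interactive $\varepsilon$-local differential privacy. Daniely & Feldman (2019) proved that it does if the class is closed under negation. We show that in general it does not, and we determine the exact relation: among classes of margin complexity at least $M$, the smallest sample complexity at constant error is $\Theta(\log M/\varepsilon^2)$. We also introduce the Disagreement Margin Complexity, which asks for a margin only where two concepts differ. Its square bounds the sample complexity of every class from below. When the server has unlabeled data, it characterizes the sample complexity up to a polynomial. Two explicit planar classes exhibit exponential gaps, one of them with a polynomial-time learner.

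## 1 Introduction

In the local model of differential privacy, users randomize their own examples before sending them to an untrusted server (Kasiviswanathan et al., 2011). Rounds of communication are costly, so protocols in which all users send one simultaneous message are of particular interest. A basic question is which classes such protocols can learn.

The margin has been central to this question. Daniely & Feldman (2019) proved a lower bound polynomial in the margin complexity of the class, and a polynomial upper bound given unlabeled data. Dagan & Feldman (2020) showed that a large margin is not sufficient without such data. These results suggest that non-interactive private learning is strictly weaker than large-margin kernel methods.

However, the lower bound assumes that the class is closed under negation. The assumption looks harmless. Adding negations leaves the margin unchanged, and an interactive learner can learn $\mathcal C$ and $-\mathcal C$ separately and then test the two outputs. But a one-round learner cannot run this test, and many standard classes, such as conjunctions and monotone classifiers, are not closed under negation. To our knowledge, it has remained undecided whether a large margin is necessary in general.

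This work settles the question. A margin complexity of $M$ forces only $\Theta(\log M)$ users, and the classes attaining this bound also have no low-dimensional linear representation. What every learnable class does need is a margin on the disagreement region of each pair of concepts. With unlabeled data, this condition is also sufficient. For classes closed under negation, our lower bound raises the exponent of Daniely and Feldman from $2/3$ to the optimal value $2$.

## 2 Preliminaries

### 2.1 Learning Setup

Let $\mathcal X$ be finite and let $\mathcal C\subseteq\{\pm1\}^{\mathcal X}$ contain at least two concepts. Throughout, $\varepsilon\in(0,1]$, $\alpha\in(0,1/4]$, and $\kappa\triangleq e^\varepsilon-1\in[\varepsilon,2\varepsilon]$. All implicit constants are absolute.

A *randomizer* $R$ maps a labeled example to a random message in a countable set. It satisfies $R(z\mid x,y)\le e^\varepsilon R(z\mid x',y')$ for all messages and pairs of examples.

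In a *non-interactive protocol*, a public random seed determines randomizers $R_1,\dots,R_n$. User $i$ applies $R_i$ to an independent example $(x_i,c(x_i))$ with $x_i\sim D$. The server sees the seed and the messages, and outputs any $h:\mathcal X\to\{\pm1\}$. The protocol *learns* $\mathcal C$ if, for every $D$ and every $c\in\mathcal C$, with probability at least $2/3$,
$$\mathrm{err}_D(h,c)\triangleq\Pr_{x\sim D}[h(x)\ne c(x)]\le\alpha .$$
Let $n(\mathcal C,\alpha)$ be the least number of users that suffices.

Define $n_u(\mathcal C,\alpha)$ in the same way, except that the server also receives any number of independent unlabeled examples from $D$. The randomizers do not depend on these examples. Clearly $n_u\le n$.

### 2.2 Margin Complexity

The *margin complexity* $\mathrm{MC}(\mathcal C)$ is the least $1/\gamma$ for which there are vectors $\phi(x)$ and $w_c$ in a Euclidean unit ball with
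$$c(x)\langle w_c,\phi(x)\rangle\ge\gamma>0\qquad\text{for all }c\in\mathcal C,\ x\in\mathcal X .$$
We use the following standard criterion.

**Lemma 2.1.** *Suppose $\|\mathbb E_D[c(x)\phi(x)]\|\ge\gamma>0$ for every distribution $D$ on a nonempty set $S\subseteq\mathcal X$. Then some unit vector $w$ has $c(x)\langle w,\phi(x)\rangle\ge\gamma$ on $S$.*

Indeed, let $p$ be the point of least norm in the convex hull of $\{c(x)\phi(x):x\in S\}$. Every $z$ in the hull has $\langle p,z\rangle\ge\|p\|^2$, so $w=p/\|p\|$ works.

## 3 Theoretical Guarantees

This section states the general results. Their proofs are in Appendices A–C.

For classes closed under negation, Daniely & Feldman (2019) proved that $\Omega(\mathrm{MC}(\mathcal C)^{2/3})$ users are necessary. This leaves two questions:

1. Which quantity takes the place of the margin for an arbitrary class?
2. How many users does a large margin complexity force by itself?

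### 3.1 Disagreement Margin Complexity

**Definition 3.1 (Disagreement Margin Complexity, DMC).** $\mathrm{DMC}(\mathcal C)$ is the least $1/\gamma$ for which there are vectors $\phi(x)$ and $w_{c,c'}$ in a Euclidean unit ball such that, for all $c,c'\in\mathcal C$,
$$c(x)\langle w_{c,c'},\phi(x)\rangle\ge\gamma>0\qquad\text{whenever }c(x)\ne c'(x). \tag{1}$$

The separator may depend on the competitor $c'$, and it is unconstrained where the two concepts agree.

**Proposition 3.2.** *For every class, $\sqrt{\mathrm{VC}(\mathcal C)}\le\mathrm{DMC}(\mathcal C)\le\mathrm{MC}(\mathcal C)$. If $\mathcal C$ is closed under negation, then $\mathrm{DMC}(\mathcal C)=\mathrm{MC}(\mathcal C)$.*

**Theorem 3.3 (Lower Bound).** *For every class,*
$$n(\mathcal C,\alpha)\ \ge\ n_u(\mathcal C,\alpha)\ \ge\ \frac{2\,\mathrm{DMC}(\mathcal C)^2}{9\kappa^2}.$$
*The bound holds even if the server is given $D$ after the randomizers are fixed.*

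**Theorem 3.4 (Upper Bound with Unlabeled Data).** *Let $\Gamma=\mathrm{DMC}(\mathcal C)$ and $d=\mathrm{VC}(\mathcal C)$. Then*
$$n_u(\mathcal C,\alpha)=O\!\left(\frac{\Gamma^2\,d\log(\Gamma/\alpha)}{\alpha^2\varepsilon^2}\right).$$
*Each user sends one bit, and $O(\Gamma^2d\log(\Gamma/\alpha)/\alpha^2)$ unlabeled examples suffice.*

Since $d\le\Gamma^2$, at constant error $\varepsilon^2n_u$ lies between $\Omega(\Gamma^2)$ and $O(\Gamma^4\log 2\Gamma)$. The size of the domain plays no role.

### 3.2 The Optimal Dependence on the Margin

For an arbitrary class, the margin still gives a logarithmic lower bound.

**Proposition 3.5.** *For every class, $n(\mathcal C,1/4)\ge\ln(\mathrm{MC}(\mathcal C)/4)/\kappa^2$.*

The next theorem shows that this bound can be attained.

**Theorem 3.6 (Learning without a Margin).** *Let $k$ be a sufficiently large multiple of $20$ and let $N=\lfloor e^{0.006k}\rfloor$. There is a class $\mathcal C_N$ of at most $N$ concepts on $N$ points with the following properties.*

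*(a) $\mathrm{MC}(\mathcal C_N)\ge N^{0.08}/4$.*

*(b) For every random feature map $\psi:\mathcal X\to\mathbb R^r$ with $r\le N^{0.15}$, there are $c\in\mathcal C_N$ and $D$ with*
$$\mathbb E_\psi\min_{w}\mathrm{err}_D(\mathrm{sign}\langle w,\psi\rangle,c)\ge1/4 .$$

*(c) $n(\mathcal C_N,\alpha)=O(\log N/(\alpha^2\varepsilon^2))$, with one bit per user. The class is also learnable with $O(\log N/\alpha^2)$ non-adaptive statistical queries of tolerance $\Omega(\alpha)$.*

*(d) $\mathrm{DMC}(\mathcal C_N)\le1600$.*

Taking $k=\Theta(\log M)$ in (a) and (c), and applying Proposition 3.5, gives our main result.

**Theorem 3.7 (Optimal Margin Bound).** *For all $M\ge8$,*
$$\min\{n(\mathcal C,1/4):\mathrm{MC}(\mathcal C)\ge M\}=\Theta\!\left(\frac{\log M}{\varepsilon^2}\right).$$

Both $\mathcal C_N$ and $-\mathcal C_N$ are learnable from $O(\log N)$ users at constant $\alpha$ and $\varepsilon$. Their union needs $\Omega(N^{0.16})$ users, by Proposition 3.2 and Theorem 3.3. Thus taking the union of two classes can raise the sample complexity exponentially.

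## 4 Algorithm

Both upper bounds estimate one mean vector privately and then solve a minimax problem at the server.

### 4.1 One-Bit Mean Estimation

Suppose user $i$ holds an i.i.d. vector $z_i$ in the unit ball. The seed provides independent standard Gaussian vectors $g_i$. Let $K=(e^\varepsilon+1)/(e^\varepsilon-1)$. The user sends $b_i\in\{\pm1\}$ with conditional mean $\|z_i\|\,\mathrm{sign}\langle g_i,z_i\rangle/K$, and the server computes
$$\widehat v=\frac{K\sqrt{\pi/2}}{n}\sum_{i=1}^n b_ig_i .$$

**Lemma 4.1.** *This protocol is $\varepsilon$-private. For every fixed $w$ and every $t>0$,*
$$\Pr\big[|\langle w,\widehat v-\mathbb Ez_1\rangle|>t\|w\|\big]\le2e^{-\Omega(n\varepsilon^2t^2)} .$$

### 4.2 Minimax Selection with Unlabeled Data

Take vectors satisfying (1) with $\gamma=1/\Gamma$, and put $w_{c,c}=0$. The users apply Lemma 4.1 to $z=y\phi(x)$.

From a first unlabeled sample, the server forms a set $\mathcal N\subseteq\mathcal C$ with one concept for each labeling of that sample realized by $\mathcal C$. From a second sample $U$, it computes the averages $v_U(h)$ of $h(x)\phi(x)$. It outputs
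$$\widehat h\in\arg\min_{h\in\mathcal N}\ \max_{h'\in\mathcal N}\ \langle w_{h',h},\ \widehat v-v_U(h)\rangle . \tag{2}$$

### 4.3 Selection from Positive Examples

Without unlabeled data, $v_U(h)$ is unavailable. The learner for $\mathcal C_N$ uses only the distribution of the positive examples.

Each concept of $\mathcal C_N$ is positive on a random half of its own Hamming ball, and any two balls share at most eight domain points. If the positive mass is concentrated on eight points, the server memorizes them. Otherwise a minimax rule identifies the ball, and the ball determines the concept. The server never has to separate the two halves of a ball by linear features, and it is these halves that destroy the margin. Appendix C gives the precise rule.

## 5 Examples

The class $\mathcal C_N$ is random, and its decoder takes time polynomial in $N$. We now give two explicit classes, with proofs in Appendix D.

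Let $m=2^j$ be sufficiently large and write $[m]=\{0,\dots,m-1\}$. The domain is the grid
$$\mathcal X=[m]\times\{-m,\dots,2m^2-m-1\},$$
whose points $(u,t)$ have $3j+1$ bits. Concepts are indexed by $(a,b)\in[m]\times[m^2]$.

### 5.1 Upper Halfplanes

Let $\mathcal H$ consist of the concepts that are positive exactly when $t\ge au+b$.

**Theorem 5.1.** *$\mathrm{DMC}(\mathcal H)\le2(j+1)$, whereas $\mathrm{MC}(\mathcal H)=\Omega(2^{j/2})$. Hence*
$$n_u(\mathcal H,\alpha)=O\!\left(\frac{j^2\log(j/\alpha)}{\alpha^2\varepsilon^2}\right),\qquad n_u(\mathcal H\cup-\mathcal H,\alpha)=\Omega\!\left(\frac{2^j}{\varepsilon^2}\right).$$

Knowing the sign of one weight therefore reduces the number of users exponentially, already in the plane.

### 5.2 Residue Lines

Fix a prime $P\in[m^{2/3},2m^{2/3}]$, and let $\chi$ be the Legendre symbol modulo $P$. Let $\mathcal L$ consist of the concepts that are positive exactly when $t=au+b$ and $\chi(a+u)=1$.

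**Theorem 5.2.** *$\mathrm{MC}(\mathcal L)=\Omega(2^{j/12})$. Yet a non-interactive protocol learns $\mathcal L$ without unlabeled data, with $\mathrm{poly}(j,1/\alpha,1/\varepsilon)$ users and running time.*

### 5.3 Tightness of the Exponent

Parities on $k$ bits and their negations have margin complexity $2^{k/2}$ (Forster, 2002). Apply Lemma 4.1 to the vector of all parities of $x$, multiplied by $y2^{-k/2}$. This estimates the error of every concept to constant accuracy from $O(k2^k/\varepsilon^2)$ users. So the exponent $2$ in Theorem 3.3 cannot be increased.

## 6 Related Work

**Non-Interactive Local Privacy.** The closest work is Daniely & Feldman (2019). Their lower bound compares $c$ with $-c$, and their algorithm uses the labels only through $\mathbb E[y\phi(x)]$. Theorems 3.3 and 3.4 extend these two ideas to arbitrary pairs of concepts. Su et al. (2022) also study halfspaces with public unlabeled data.

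Edmonds et al. (2020; 2022) characterize agnostic learning by an approximate factorization norm. The later paper uses the matrix of differences $(c-c')/2$. That norm requires approximating every entry of the matrix, whereas DMC constrains only the signs of its nonzero entries.

Our divergence estimate and our randomizer follow Duchi et al. (2013) and Bassily & Smith (2015). Proposition 3.5 combines two known ideas: a private learner yields a random hypothesis class (Beimel et al., 2013), and weak correlation under all distributions yields a margin (Feldman, 2008). Scoring a candidate only by comparisons that involve it, as in (2), appears in Mahalanabis & Štefankovič (2008) and in the disparity discrepancy of Zhang et al. (2019).

**Margin and Dimension Complexity.** Alon et al. (2016) obtained large sign rank from random subsets of the lines of a projective plane. We use their counting idea on an incidence structure that can be decoded privately. The large margin complexity of halfplanes is known (Hatami et al., 2020; Ahmed et al., 2024), and we include a short proof for our grid. Testing integer incidences modulo small primes appears in Chattopadhyay et al. (2019).

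Theorem 3.6(b) concerns the probabilistic dimension complexity of Kamath et al. (2020). Feldman et al. (2026) ask whether statistical query learning forces small dimension complexity. We claim no priority for a separation using adaptive queries. Our contribution on that side is that logarithmically many non-adaptive queries suffice.

## 7 Conclusion

Non-interactive locally private learning does not require a large margin, and the optimal general lower bound is logarithmic in the margin complexity. It does require a margin on disagreement regions, which is also sufficient given unlabeled data. We have not determined whether this condition remains sufficient when the marginal can be accessed only through adaptive private queries.

## A Properties of DMC and Lower Bounds

**Proof of Proposition 3.2.** Taking $w_{c,c'}=w_c$ gives $\mathrm{DMC}\le\mathrm{MC}$. Under closure, taking $w_c=w_{c,-c}$ gives the converse.

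Let $x_1,\dots,x_d$ be shattered. For each $\sigma\in\{\pm1\}^d$, some pair $c,c'$ labels these points by $\sigma$ and $-\sigma$. Then (1) gives $\gamma d\le\|\sum_i\sigma_i\phi(x_i)\|$. The average of the right side over $\sigma$ is at most $\sqrt d$, so $\sqrt d\le1/\gamma$. ∎

**Proof of Theorem 3.3.** We build an embedding from a protocol with $n$ users. For a seed $s$, let $r_{s,i}(z)=\min_{x,y}R_{s,i}(z\mid x,y)$. By privacy, messages with $r_{s,i}(z)=0$ never occur, so we omit them. Define
$$\phi(x)(s,i,z)=\frac{R_{s,i}(z\mid x,+1)-R_{s,i}(z\mid x,-1)}{\kappa\sqrt{n\,r_{s,i}(z)}}$$
in the Hilbert space with norm $\|f\|^2=\mathbb E_s\sum_{i,z}f(s,i,z)^2$. The numerator is at most $\kappa\,r_{s,i}(z)$ in absolute value, and $\sum_zr_{s,i}(z)\le1$. Hence $\|\phi(x)\|\le1$. These finitely many vectors span a Euclidean space.

Fix $c\ne c'$ and any $D$ supported on $\{x:c(x)\ne c'(x)\}$. Every $h$ has $\mathrm{err}_D(h,c)+\mathrm{err}_D(h,c')=1$. So the event $\mathrm{err}_D(h,c)\le\alpha$ has probability at least $2/3$ under target $c$, and at most $1/3$ under target $c'$.

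The server has the same information about $D$ in both cases. The two joint laws of the seed and messages are therefore at total variation distance at least $1/3$. By Pinsker's inequality, their KL divergence is at least $2/9$.

Let $Q_{s,i}$ and $Q'_{s,i}$ be the laws of message $i$ under the two targets. Since $c'=-c$ on the support of $D$,
$$Q_{s,i}(z)-Q'_{s,i}(z)=\mathbb E_D\big[c(x)\big(R_{s,i}(z\mid x,+1)-R_{s,i}(z\mid x,-1)\big)\big].$$
The messages are independent given the seed. Using $\mathrm{KL}\le\chi^2$ and $Q'_{s,i}\ge r_{s,i}$,
$$\frac29\le\mathbb E_s\sum_{i,z}\frac{(Q_{s,i}(z)-Q'_{s,i}(z))^2}{r_{s,i}(z)}=n\kappa^2\big\|\mathbb E_D[c(x)\phi(x)]\big\|^2 .$$
This holds for every such $D$. Lemma 2.1 gives (1) with $\gamma^2=2/(9n\kappa^2)$. ∎

**Proof of Proposition 3.5.** Let $\nu$ be the law of the output when all $n$ users hold one fixed labeled example. Fix $D$ and $c$.

Given the seed, the law $Q$ of a message under $(D,c)$ and its law $Q_0$ under the fixed example satisfy $|Q-Q_0|\le\kappa Q_0$. Thus $\mathrm{KL}(Q\|Q_0)\le\kappa^2$, and the output under $(D,c)$ has divergence at most $n\kappa^2$ from $\nu$.

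The event $G=\{h:\mathrm{err}_D(h,c)\le1/4\}$ has probability at least $2/3$ under $(D,c)$. Data processing gives
$$\tfrac23\ln(1/\nu(G))-\ln2\le n\kappa^2 .$$
For the unit vectors $\phi(x)=(\sqrt{\nu(h)}\,h(x))_h$ we obtain
$$\|\mathbb E_D[c\phi]\|^2=\mathbb E_{h\sim\nu}(\mathbb E_D[ch])^2\ge\nu(G)/4\ge2^{-7/2}e^{-3n\kappa^2/2}.$$
Lemma 2.1 gives $\mathrm{MC}(\mathcal C)\le4e^{n\kappa^2}$. ∎

## B Analysis of Minimax Selection

**Proof of Lemma 4.1.** Each value of $b_i$ has probability between $(1-1/K)/2$ and $(1+1/K)/2$. The ratio of these bounds is $e^\varepsilon$, which proves privacy.

Rotation invariance gives $\mathbb E_g[g\,\|z\|\,\mathrm{sign}\langle g,z\rangle]=\sqrt{2/\pi}\,z$, so $\widehat v$ is unbiased. Moreover $|\langle w,b_ig_i\rangle|=|\langle w,g_i\rangle|$ and $K\le3/\varepsilon$. Hence $\langle w,\widehat v\rangle$ is an average of independent variables of sub-Gaussian norm $O(\|w\|/\varepsilon)$. The sub-Gaussian Hoeffding inequality completes the proof. ∎

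**Proof of Theorem 3.4.** Put $\eta=\gamma\alpha/8$ and $v(h)=\mathbb E_D[h(x)\phi(x)]$. Let $c$ be the target.

Take a first sample of size $O(d\log(1/\eta)/\eta)$. With probability at least $0.9$, every concept that agrees with $c$ on it has error at most $\eta$ (Blumer et al., 1989). Then some $c^\circ\in\mathcal N$ has $\mathrm{err}_D(c^\circ,c)\le\eta$, and so $\|v(c)-v(c^\circ)\|\le2\eta$. By Sauer's lemma, $\log|\mathcal N|=O(d\log(1/\eta))$.

The set $\mathcal N$ is independent of $\widehat v$ and $U$. Apply Lemma 4.1, Hoeffding's inequality and a union bound. With the stated sample sizes and probability at least $0.9$, all $h,h'\in\mathcal N$ satisfy
$$|\langle w_{h',h},\widehat v-v(c)\rangle|\le\eta,\qquad|\langle w_{h',h},v_U(h)-v(h)\rangle|\le\eta .$$
Each inner product in (2) is then within $4\eta$ of $\langle w_{h',h},v(c^\circ)-v(h)\rangle$.

The objective of (2) is thus at most $4\eta$ at $c^\circ$, and hence also at $\widehat h$. Choosing $h'=c^\circ$ and using (1),
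$$8\eta\ge\mathbb E_D\big[(c^\circ(x)-\widehat h(x))\langle w_{c^\circ,\widehat h},\phi(x)\rangle\big]\ge2\gamma\,\mathrm{err}_D(\widehat h,c^\circ).$$
Therefore $\mathrm{err}_D(\widehat h,c)\le4\eta/\gamma+\eta\le\alpha$. ∎

## C Learning without a Margin

This appendix proves Theorem 3.6. Let $\mathcal X=\{1,\dots,N\}$.

**Lemma C.1.** *For large $k$ there are vectors $W_1,\dots,W_N$ and $(V_x)_{x\in\mathcal X}$ in $\{\pm1\}^k$ such that the sets*
$$Z_i=\{x:\langle W_i,V_x\rangle\ge0.1k\},\qquad E_{il}=\{x:\langle W_i+W_l,V_x\rangle\ge0.19k\}$$
*satisfy $|E_{il}|\le8$ for all $i\ne l$, and $\sum_i|Z_i|\ge N^{1.16}$.*

*Proof.* Draw all vectors independently and uniformly. By Hoeffding's inequality, the probability that some pair $i\ne l$ has $\langle W_i,W_l\rangle>0.2k$ is at most $N^2e^{-0.02k}=o(1)$.

Fix vectors $W_i$ for which this does not happen. Then $\|W_i+W_l\|^2\le2.4k$ for $i\neq l$, so
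$$\Pr[x\in E_{il}]\le\exp\!\big(-(0.19k)^2/(4.8k)\big)\le e^{-0.0075k},$$
independently over $x$. Some $E_{il}$ has nine or more points with probability at most $N^{11}e^{-0.0675k}\le e^{-0.0015k}$.

Now return to the unconditioned draw. The events $x\in Z_i$ are pairwise independent and have a common probability
$$p\ge2^{-k}\binom{k}{0.55k}\ge\frac{e^{-k\,\mathrm{KL}(0.55\|0.5)}}{k+1}\ge\frac{e^{-0.00501k}}{k+1}.$$
By Chebyshev's inequality, $\sum_i|Z_i|\ge pN^2/2$ with probability $1-o(1)$. Finally, $pN/2\ge e^{0.00096k}\ge N^{0.16}$ for large $k$. ∎

Fix these vectors and let $I=\{(i,x):x\in Z_i\}$. Draw independent uniform signs $\sigma_{ix}$ for $(i,x)\in I$. Define $c_i(x)=\sigma_{ix}$ on $Z_i$ and $c_i(x)=-1$ elsewhere, and let $\mathcal C_N=\{c_1,\dots,c_N\}$. We show that (a) and (b) hold with probability $1-o(1)$, and that (c) and (d) hold for every choice of signs.

**Proof of (a).** For fixed $s,t\in\{\pm1\}^N$, the sum $\sum_I\sigma_{ix}s_it_x$ exceeds $2\sqrt{N|I|}$ with probability at most $e^{-2N}$. With probability $1-o(1)$, this happens for none of the $4^N$ choices of $(s,t)$.

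Grothendieck's inequality states that replacing the products $s_it_x$ by inner products of vectors in a unit ball increases the maximum by a factor less than $2$. An embedding with margin $\gamma$ therefore satisfies
$$\gamma|I|\le\sum_I\sigma_{ix}\langle w_{c_i},\phi(x)\rangle\le4\sqrt{N|I|}.$$
Hence $1/\gamma\ge N^{0.08}/4$. ∎

**Proof of (b).** We may take $r=\lfloor N^{0.15}\rfloor$. We use the standard form of Warren's (1968) theorem: $L\ge\ell$ polynomials of degree at most $\Delta$ in $\ell$ variables have at most $(8e\Delta L/\ell)^\ell$ sign patterns, zeros included. So there are at most $(8eN)^{2Nr}$ matrices of the form $(\mathrm{sign}\langle w_i,\psi(x)\rangle)_{i,x}$.

A fixed matrix differs from $\sigma$ on fewer than $|I|/4$ entries of $I$ with probability at most $e^{-|I|/8}$. Since $Nr\log N=o(|I|)$, with probability $1-o(1)$ every such matrix differs on at least $|I|/4$ entries.

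Choose $i$ with probability $|Z_i|/|I|$, and let $D_i$ be uniform on $Z_i$. For every $\psi$, the least error of a linear classifier on $(D_i,c_i)$ has mean at least $1/4$ over $i$. Averaging over $\psi$ and then fixing $i$ proves (b). ∎

For the remaining parts, use the unit vectors
$$\phi(x)=\tfrac1{\sqrt3}\big(V_x/\sqrt k,\ e_x,\ 1\big)\in\mathbb R^{k+N+1},$$
where $e_x$ is a standard basis vector. Put $T_{ii}=0$, and for $i\ne l$ define
$$T_{il}(x)=\tfrac1k\langle W_i-W_l,V_x\rangle\,\mathbb 1[x\notin E_{il}].$$
Then $T_{li}=-T_{il}$. Since $W_i-W_l=2W_i-(W_i+W_l)$,
$$T_{il}\ge0.01\ \text{ on }Z_i\setminus E_{il},\qquad T_{il}=0\ \text{ on }E_{il}. \tag{3}$$

Each $T_{il}$ is linear in $\phi$: the first block of $\phi$ gives the inner product, and the second cancels it on at most eight points. The coefficient vector has norm at most $\sqrt{3(4+8\cdot4)}<11$. Point indicators and the constant function are also linear in $\phi$, with coefficient norm $\sqrt3$.

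**Proof of (c).** Let $c_i$ be the target. Let $\mu(x)=D(x)\mathbb 1[c_i(x)=1]$, which is a measure supported on $Z_i$, and write $\mu(T)=\sum_x\mu(x)T(x)$. Put $\delta=\alpha/500$.

The users apply Lemma 4.1 to $z=\mathbb 1[y=1]\phi(x)$. With $O(\log N/(\delta^2\varepsilon^2))$ users and probability at least $2/3$, the server obtains estimates $\widehat\mu$ of all $\mu(T_{ll'})$, all $\mu(x)$, and $\mu(\mathcal X)$, each within $\delta$. It proceeds as follows.

1. Among the points with $\widehat\mu(x)>\delta$, let $H$ contain the eight with the largest estimates, or all of them if there are fewer.
2. Let $\rho=\widehat\mu(\mathcal X)-\sum_{x\in H}\widehat\mu(x)$. If $\rho\le\alpha/2$, output the classifier that is positive exactly on $H$.
3. Otherwise output $c_l$, where $l$ minimizes $\max_{l'}\widehat\mu(T_{l'l})$.

Every point of $H$ has $\mu(x)>0$, so it is labeled positive by the target. An output in step 2 therefore has error $\mu(\mathcal X)-\mu(H)\le\alpha/2+9\delta\le\alpha$.

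It remains to show that $l=i$ whenever step 3 is reached. By (3), $\mu(T_{l'i})\le0$ for all $l'$. The objective in step 3 is thus at most $\delta$ at $i$, and hence also at $l$. If $l\ne i$, then (3) gives
$$0.01\,\mu(\mathcal X\setminus E_{il})\le\mu(T_{il})\le2\delta .$$
The points of $E_{il}$ with estimate above $\delta$ number at most eight. By the choice of $H$,
$$\sum_{x\in H}\widehat\mu(x)\ge\sum_{x\in E_{il}}(\widehat\mu(x)-\delta)\ge\mu(E_{il})-16\delta\ge\mu(\mathcal X)-216\delta .$$
Then $\rho\le217\delta<\alpha/2$, so step 3 is not reached. This proves the bound on the number of users.

A statistical query of tolerance $\tau$ returns the mean of a $[-1,1]$-valued function of $(x,y)$ within $\tau$. Draw $q=O(\log N/\delta^2)$ standard Gaussian vectors $g_s$, and query $\mathbb 1[y=1]\,\mathrm{sign}\langle g_s,\phi(x)\rangle$ for each. From the answers $A_s$, form $\widehat v=\sqrt{\pi/2}\,q^{-1}\sum_sA_sg_s$.

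With exact answers, the argument of Lemma 4.1 gives all the required estimates within $\delta/2$, with probability at least $0.9$. Also with probability at least $0.9$, every coefficient vector $w$ in use has $q^{-1}\sum_s|\langle w,g_s\rangle|\le1.5\|w\|$. In that case the tolerance changes each estimate by at most $22\tau$. So $\tau=\delta/44$ suffices. ∎

**Proof of (d).** For $c_i\ne c_l$, consider $F=T_{il}+c_i\mathbb 1_{E_{il}}$. On $E_{il}$ we have $c_iF=1$. At any other point of disagreement, the concept that is positive has the point in its own set $Z$, so (3) and $T_{li}=-T_{il}$ give $c_iF\ge0.01$. The function $F$ is linear in $\phi$ with coefficient norm at most $\sqrt{3(4+8\cdot9)}<16$. Hence (1) holds with $\gamma=1/1600$. ∎

## D The Explicit Classes

Write $\mathrm e(\xi)=e^{2\pi\mathrm i\xi}$. Matrix norms are spectral norms. Both margin bounds follow from a weighted form of Forster's (2002) inequality.

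**Lemma D.1.** *Let $A_{(a,b),(u,t)}=s(a,u)f(t-au-b)$, where $s$ is real and $f:\mathbb Z\to\mathbb R$ has finite support. Suppose that $A\neq0$ and that each nonzero entry has the sign of $c_{a,b}(u,t)$. Put $\widehat f(\xi)=\sum_rf(r)\mathrm e(r\xi)$ and $B_\xi=(s(a,u)\mathrm e(\xi au))_{a,u\in[m]}$. Then*
$$\mathrm{MC}(\{c_{a,b}\})\ge\frac{\sum|A_{(a,b),(u,t)}|}{\sqrt2\,m^3\,\sup_\xi|\widehat f(\xi)|\,\|B_\xi\|}.$$

*Proof.* The matrix has $m^3$ rows and $2m^3$ columns. An embedding with margin $\gamma$ gives
$$\gamma\sum|A_{c,x}|\le\sum A_{c,x}\langle w_c,\phi(x)\rangle\le\sqrt2\,m^3\|A\| .$$
Letting $b$ and $t$ range over $\mathbb Z$ can only increase $\|A\|$. After a Fourier transform in these coordinates, the extended operator acts at frequency $\xi$ as $\widehat f(\xi)B_\xi$. Parseval's identity completes the proof. ∎

**Proof of Theorem 5.1.** *Disagreement margin.* Where $c_{a,b}$ and $c_{a',b'}$ disagree, the first is positive exactly when $au+b<a'u+b'$. This condition defines a prefix or a suffix of $[m]$.

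A proper prefix is a disjoint union of at most $j$ dyadic intervals. So the $\pm1$ indicator of the condition is a combination of dyadic indicators with coefficient norm at most $\sqrt{4j+1}$. Each $u$ lies in $j+1$ dyadic intervals, whence
$$\mathrm{DMC}(\mathcal H)\le\sqrt{(j+1)(4j+1)}\le2(j+1).$$

*Margin.* Apply Lemma D.1 with $s\equiv1$. Let $f=1$ on $\{0,\dots,m-1\}$, $f=-1$ on $\{-m,\dots,-1\}$, and $f=0$ elsewhere. Then $\sum|A|=2m^5$ and $\widehat f(0)=0$. By symmetry it suffices to consider $0<\xi\le1/2$, where
$$|\widehat f(\xi)|=\frac{2\sin^2(\pi m\xi)}{\sin(\pi\xi)}\le\min\{\pi^2m^2\xi,\ 1/\xi\}.$$

The large sieve (Montgomery & Vaughan, 1973) states that if the numbers $\theta_a$ are $\xi$-separated modulo $1$, then the matrix $(\mathrm e(\theta_au))_{a,\,u\in[m]}$ has squared norm at most $m+1/\xi$. Split the rows of $B_\xi$ into at most $2m\xi+1$ blocks of at most $\lfloor1/\xi\rfloor$ consecutive rows. Within a block, the numbers $a\xi$ are $\xi$-separated. Therefore
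$$\|B_\xi\|^2\le(2m\xi+1)(m+1/\xi).$$

This is at most $6/\xi$ for $\xi\le1/m$, and at most $6m^2\xi$ for $\xi\ge1/m$. In both cases $|\widehat f(\xi)|\,\|B_\xi\|=O(m^{3/2})$, so $\mathrm{MC}(\mathcal H)=\Omega(\sqrt m)$.

The sample bounds follow from Proposition 3.2, Theorems 3.3 and 3.4, and $\mathrm{VC}(\mathcal H)\le3$. ∎

**Proof of Theorem 5.2.** *Margin.* Apply Lemma D.1 with $f=\mathbb 1_{\{0\}}$ and $s(a,u)=\chi(a+u)$. Then $\sum|A|\ge m^4/2$ and $\widehat f\equiv1$. Expanding the trace,
$$\|B_\xi\|^4\le\mathrm{tr}\big((B_\xi B_\xi^*)^2\big)\le\sum_{|i|,|l|<m}\ \sum_a\Big|\sum_u\chi\big(v(v+i)(v+l)(v+i+l)\big)\Big| .$$
Here $v=a+u$, and the sums are restricted to $a,a+i,u,u+l\in[m]$. We used that the phase $\mathrm e(\xi il)$ does not depend on $a$ or $u$.

There are $O(m^2/P)$ pairs $(i,l)$ for which $P$ divides one of $i$, $l$, $i+l$, $i-l$. Each contributes at most $m^2$.

For every other pair, the quartic has four distinct roots modulo $P$. By Weil's (1948) bound, its character sum over a full period has absolute value at most $3\sqrt P$. Since $u$ ranges over an interval, the inner sum is at most $3m/\sqrt P+P=O(m^{2/3})$ in absolute value.

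Altogether $\|B_\xi\|^4=O(m^{11/3})$, and Lemma D.1 gives $\mathrm{MC}(\mathcal L)=\Omega(m^{1/12})$.

*Learner.* Let $\mu$ be the restriction of $D$ to the positive points. It is supported on the target line $t=au+b$. Take the first $4j$ primes, let $q=O(j\log j)$ be the largest, and put $\delta=\alpha^2/(256q)$. A *cell* of a prime $p$ is a residue class of $(u,t)$ modulo $p$.

Using randomized response on disjoint groups of users, the server estimates $\mu(\mathcal X)$ and the mass of every cell within $\delta$. With polynomially many users, this succeeds with probability at least $2/3$. Call a cell *seen* if its estimate exceeds $\delta$. Seen cells have positive mass, and unseen cells have mass at most $2\delta$.

If the estimate of $\mu(\mathcal X)$ is at most $\alpha/2$, the server outputs the constant $-1$, which has error at most $\alpha$. Otherwise $\mu(\mathcal X)\ge\alpha/4$, and there are two cases.

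*Case 1: at least $2j$ primes have two or more seen cells.* Two distinct cells on the line have different residues of $u$, so they determine $(a,b)$ modulo $p$. The product of these primes is at least $m^2$. Chinese remaindering therefore recovers $(a,b)$, and the server outputs the target.

*Case 2: at least $2j+1$ primes have at most one seen cell.* Call these primes *quiet*. The line meets at most $q$ cells of each prime. So for a quiet prime, all but $2\delta q$ of the mass lies in one cell, and pairs of points in different cells have $\mu\otimes\mu$ mass at most $4\delta q$.

Distinct points of the line have $0<|u-u'|<2^j$, so they share a cell for fewer than $j$ primes. At least half of the quiet primes therefore separate them. Let $x^*$ be the heaviest point. Averaging over the quiet primes gives
$$\mu(\mathcal X)\big(\mu(\mathcal X)-\mu(x^*)\big)\le\sum_{x\ne x'}\mu(x)\mu(x')\le8\delta q .$$

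Hence $\mu(\mathcal X)-\mu(x^*)\le\alpha/8$ and $\mu(x^*)\ge\alpha/8>2\delta$. So each quiet prime has exactly one seen cell, namely that of $x^*$. The product of the quiet primes is at least $2m^2$, and Chinese remaindering recovers $x^*$. The classifier that is positive only at $x^*$ has error at most $\alpha/8$.

Every step takes time polynomial in $j$, $1/\alpha$ and $1/\varepsilon$. ∎
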